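# The factor between optimal and minimal penalties in singular value thresholding

Claude

*Autonomous unpublished manuscript*

According to the slope heuristics (Birgé and Massart, 2007; Arlot, 2019a), the optimal penalty is twice the minimal one. Arlot (2019b) compares this rule with hard thresholding of singular values. There, the optimal threshold of Gavish and Donoho (2014) is also a multiple of the minimal threshold, but the multiple varies with the shape of the matrix and with the noise. That comparison concerns signals of bounded rank, whereas the same text begins by allowing every model to be biased. Putting the two remarks together leads to a question that I have not seen asked: *how many times larger than the minimal penalty can the optimal penalty be, when nothing is assumed about the signal matrix?*

For white Gaussian noise, the answer is exactly $2$, for every aspect ratio (Theorem 1). For independent Gaussian rows with an arbitrary covariance, the factor $2$ fails, but $8/3$ is always enough, and $8/3$ is sharp when the collection of ranks may be truncated (Theorem 2).

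Bold section numbers point to Arlot (2019b). The letter $L$ denotes a numerical constant that may change from line to line, and notation introduced inside a proof is local to it.

## 1. White noise and arbitrary signal (Sections **R.1** and **R.2.2**)

### 1.1. Framework

We observe $Y=F+\varepsilon\in\mathbb R^{n\times p}$, where $F$ is deterministic and the rows of $\varepsilon$ are independent $\mathcal N(0,\Sigma)$ vectors, with $\Sigma$ positive definite. Write $\|\cdot\|$ for the Frobenius norm and $d=\min\{n,p\}$. Let $Y=\sum_{i\le d}y_iu_iv_i^\top$ be the singular value decomposition. Almost surely $y_1>\dots>y_d>0$, and we set $y_i=0$ for $i>d$.

The estimators are $\widehat F_m=\sum_{i\le m}y_iu_iv_i^\top$ for $0\le m\le d$. The criterion $\|\widehat F_m-Y\|^2+Cm$ is minimized by
$$\widehat m(C):=\operatorname{card}\{i:\ y_i^2>C\},$$
so a penalty constant is a squared threshold. The minimal one is the right edge of the Marchenko–Pastur approximation of the spectrum of $\varepsilon^\top\varepsilon$ (Silverstein and Choi, 1995):
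$$C_{\min}:=n\lambda^2,\qquad \lambda^2:=\inf_{x>\|\Sigma\|_{\rm op}}\psi(x),\qquad \psi(x):=x+\frac1n\operatorname{tr}\bigl[\Sigma(I-\Sigma/x)^{-1}\bigr].$$
When $\Sigma=\sigma^2I$, this gives $C_{\min}=\sigma^2(\sqrt n+\sqrt p)^2$.

Let $\ell(m):=\|\widehat F_m-F\|^2$, and let $m_D^\star$ be the smallest minimizer of $\ell$ over $\{0,\dots,D\}$. The oracle is $m^\star:=m^\star_d$. The optimal constant
$$C_{\rm opt}:=y_{m^\star+1}^2$$
is the smallest $C$ that selects the oracle. Thus $\widehat m(C)$ overfits, in the sense that $\widehat m(C)>m^\star$, if and only if $C<C_{\rm opt}$.

With $e_i:=u_i^\top\varepsilon v_i$, expanding the squares gives
$$\ell(i)-\ell(i-1)=y_i(2e_i-y_i)=\|\varepsilon^\top u_i\|^2-\|F^\top u_i\|^2. \tag{1}$$
If $k=m_D^\star<D$, all partial sums of these increments starting from $k+1$ are nonnegative. Summation by parts then yields
$$\sum_{k<i\le D}w_i\,y_i(2e_i-y_i)\ge0\qquad\text{whenever } w_{k+1}\ge\dots\ge w_D\ge0. \tag{2}$$

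In particular $y_{k+1}\le2\|\varepsilon\|_{\rm op}$, so $C_{\rm opt}\le4\|\varepsilon\|^2_{\rm op}$ for any noise. This factor $4$ cannot be improved without assumptions on the noise. Indeed, for a Haar orthogonal $\varepsilon$ and $F=xI$ with $0<x<1$, Eq. (1) gives $m^\star=0$, while $y_1\to1+x$.

### 1.2. The factor is 2

For white noise, transposing $Y$ allows us to assume $p\le n$.

**Theorem 1.** *Assume that $\Sigma=\sigma^2I$ and $1\le p\le n$.*

*(i) Let $\gamma\ge0$ and assume that*
$$\eta_n:=7\left(\frac{(\gamma+2)\log^2(3n)}{n}\right)^{1/3}\le1.$$
*Then, for every $F$, with probability at least $1-n^{-\gamma}$,*
$$C_{\rm opt}\le2(1+\eta_n)\,C_{\min}.$$

*(ii) For every $K<2$ and every sequence $p=p_n\le n$, some signals $F_n$ exist such that, with probability tending to one, $m^\star=0$ and $C_{\rm opt}>KC_{\min}$.*

*Proof.* Take $\sigma=1$ and define
$$\alpha=\frac{\eta_n}6,\quad J=\Bigl\lceil\frac{\log(3n)}\alpha\Bigr\rceil,\quad\delta=\frac\alpha{2J+1},\quad x=(\gamma+2)\log n,\quad n'=n+J+\frac x\delta.$$
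Since $\alpha\le1/6$, we have $2J+1\le2.5\log(3n)/\alpha$, hence
$$n'-n\le3(\gamma+2)\log^2(3n)/\alpha^2\le2\alpha n. \tag{3}$$

**Step 1: a deviation inequality for the discarded components.** Fix integers $0\le k<p$ and $0\le j<J$. For $k<i\le p$, let $r_i=y_i^2/y_{k+1}^2$. Let $M_l=\sum_{k<i\le p}r_i^l$, so that $M_l\ge1$.

Define $\widetilde Y$ by keeping the singular vectors of $Y$ and its first $k$ singular values, and replacing the others by $\widetilde y_i=y_i(1-\delta r_i^j)$. The map $Y\mapsto\widetilde Y$ preserves the order of the singular values and is injective. Indeed, $\widetilde y_{k+1}=(1-\delta)y_{k+1}$ determines $y_{k+1}$, and given $y_{k+1}$, each later $\widetilde y_i$ is the same increasing function of $y_i$.

In singular-value coordinates, Lebesgue measure has density proportional to $\prod_iy_i^{n-p}\prod_{i<i'}(y_i^2-y_{i'}^2)$. The matrix $(\partial\widetilde y_i/\partial y_{i'})$ is triangular. So the Jacobian $\mathcal J$ of the map is a product of factors satisfying, for $k<i<i'$,
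$$\frac{\partial\widetilde y_i}{\partial y_i}\ge1-(2j+1)\delta r_i^j,\qquad \Bigl(\frac{\widetilde y_i}{y_i}\Bigr)^{n-p}=(1-\delta r_i^j)^{n-p},\qquad\frac{\widetilde y_i^2-\widetilde y_{i'}^2}{y_i^2-y_{i'}^2}\ge1-2\delta\sum_{l=0}^jr_i^lr_{i'}^{j-l}.$$
The remaining factors, from pairs with $i\le k$, are at least $1$. Using $\log(1-a)\ge-a/(1-2J\delta)$ for $0\le a\le2J\delta$, we get
$$\log\mathcal J\ge-\frac\delta{1-2J\delta}\Bigl[(n-p+j)M_j+\sum_{l=0}^jM_lM_{j-l}\Bigr].$$

Let $\Delta=Y-\widetilde Y$. By injectivity, the Gaussian density evaluated at $\widetilde Y-F$, multiplied by $\mathcal J$, has integral at most one. That is,
$$\mathbb E\bigl[\mathcal J\exp\bigl(\operatorname{tr}(\varepsilon^\top\Delta)-\|\Delta\|^2/2\bigr)\bigr]\le1.$$
Moreover, $\|\Delta\|^2=\delta^2y_{k+1}^2M_{2j+1}\le\delta^2y_{k+1}^2M_{j+1}$. By Markov's inequality and $M_j\ge1$, with probability at least $1-e^{-x}$,
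$$\sum_{k<i\le p}r_i^jy_ie_i\le\frac\delta2y_{k+1}^2M_{j+1}+\frac{(n'-p)M_j+\sum_{l=0}^jM_lM_{j-l}}{1-2J\delta}. \tag{4}$$
Since $pJ\le n^2$, Eq. (4) holds for all $(k,j)$ simultaneously with probability at least $1-n^{-\gamma}$.

**Step 2: a recursion on the moments (proof of (i)).** Work on this event and take $k=m^\star$. If $k=p$, then $C_{\rm opt}=0$. Otherwise, Eq. (2) with $w_i=r_i^j$ shows that the left-hand side of Eq. (4) is at least $y_{k+1}^2M_{j+1}/2$. With $\kappa=(1-\alpha)C_{\rm opt}/2$, we obtain
$$\forall j<J,\qquad\kappa M_{j+1}\le(n'-p)M_j+\sum_{l=0}^jM_lM_{j-l}. \tag{5}$$

Let $\Lambda=(\sqrt{n'}+\sqrt p)^2$ and $S_j=\sum_{l\le j}(\kappa/\Lambda)^lM_l$. Then $S_0\le p$, and Eq. (5) gives
$$S_{j+1}\le p+\bigl[(n'-p)S_j+S_j^2\bigr]/\Lambda.$$
The right-hand side is increasing in $S_j$ and has the fixed point $p+\sqrt{pn'}$. By induction,
$$(\kappa/\Lambda)^J\le S_J\le p+\sqrt{pn'}\le3n.$$
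Hence $\kappa\le e^\alpha\Lambda$, and by Eq. (3),
$$C_{\rm opt}\le2\,\frac{e^\alpha(1+2\alpha)}{1-\alpha}\,C_{\min}\le2(1+6\alpha)C_{\min}.$$

**Step 3: a least favourable signal (proof of (ii)).** Choose $\tau\in(0,1)$ with $1+\tau>K$. Draw $F$ with independent $\mathcal N(0,\tau)$ entries, independently of $\varepsilon$. Then $\varepsilon=Y/(1+\tau)+\varepsilon'$, where $\varepsilon'$ is independent of $Y$ and has independent centred Gaussian entries of variance less than $1$. With $c=(1-\tau)/(1+\tau)$,
$$\ell(m)-\ell(0)=c\|\widehat F_m\|^2+2\operatorname{tr}(\widehat F_m^\top\varepsilon').$$
It follows that $\mathbb P(m^\star\neq0\mid Y)\le p\exp(-c^2y_1^2/8)$.

Furthermore, $y_1^2\ge(1+\tau-o_{\mathbb P}(1))C_{\min}$. Along subsequences where $p/n$ has a positive limit, this follows from the Marchenko–Pastur law. When $p/n\to0$, it follows by considering one column. So the claim holds on average over $F$, hence for some deterministic $F_n$. $\square$

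The recursion (5) is, with an inequality sign, the one satisfied by the Marchenko–Pastur moments. It says that whatever the oracle discards has smaller moments than a pure noise of variance close to $2\sigma^2$.

For signals of bounded rank, the threshold of Gavish and Donoho (2014) corresponds to a penalty factor $4/3$ for square matrices, and to a factor tending to $2$ as $p/n\to0$. Theorem 1 shows that this dependence on the aspect ratio comes from the rank assumption. Over all signals, twice the minimal penalty is, to first order, the smallest penalty that never overfits.

## 2. Arbitrary noise covariance (Sections **R.4.5** and **R.4.7**)

A minimal-penalty algorithm needs a factor that does not depend on the unknown $\Sigma$. The next result provides one, with no condition on $p$, on $F$ or on the conditioning of $\Sigma$.

**Theorem 2.** *Let $\eta_n=n^{-1/25}$.*

*(i) A numerical constant $n_0$ exists such that, for all $n\ge n_0$, $p$, $F$ and $\Sigma$, with probability at least $1-e^{-\sqrt n/3}$,*
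$$\forall C\ge\tfrac83C_{\min},\quad\forall D\in\{\widehat m(C),\dots,d\},\qquad(1-\eta_n)\,\widehat m\bigl((1+\eta_n)^2C\bigr)\le m_D^\star. \tag{6}$$

*(ii) The constant $8/3$ in Eq. (6) is optimal, even when $p=n$ and $\Sigma=I$. For every $K<8/3$, some $K'\in(K,8/3)$, $\delta>0$ and signals $F_n$ exist such that, for $C=K'C_{\min}$ and $D=\widehat m(C)$, with probability tending to one,*
$$m_D^\star=0<\widehat m\bigl((1+\delta)C\bigr).$$

*(iii) The factor $2$ fails even for the unrestricted oracle. For some $(p_n,F_n,\Sigma_n)$, with probability tending to one, $m^\star=0$ and $C_{\rm opt}>2.3\,C_{\min}$.*

Taking $D=d$ in Eq. (6), a penalty slightly above $\frac83C_{\min}$ selects at most $(1+o(1))m^\star$ components. It selects at most $m^\star$ components whenever the selected rank is below $1/\eta_n$.

The proof has two ingredients. Proposition 1 bounds from below the amount of signal in a singular component, in a deterministic limit model. Proposition 2 compares the data with that model.

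### 2.1. A lower bound on the signal carried by a singular component

Write $\langle B\rangle=\operatorname{tr}(B)/n$ and $|B|^2=\langle B^*B\rangle$. The spectrum of $F+\varepsilon/\sqrt n$ is approximately described by the Dyson equation (see Hachem et al., 2007):
$$M=\begin{pmatrix}(z-a)I_n&-F\\-F^\top&zI_p-b\Sigma\end{pmatrix}^{-1},\qquad a=\langle\Sigma M_{22}\rangle,\qquad b=\langle M_{11}\rangle. \tag{7}$$
Any solution with $\operatorname{Im}z\ge0$ and $\operatorname{Im}a,\operatorname{Im}b\le0$ satisfies
$$z\langle M_{22}\rangle=zb+\frac{p-n}n, \tag{8}$$
$$|\operatorname{Im}b|\ge|\operatorname{Im}a|\,|b|^2+|\operatorname{Im}b|\,|M_{12}\Sigma^{1/2}|^2. \tag{9}$$
Eq. (8) follows by subtracting the traces of the two diagonal blocks of $M^{-1}M=I$. Eq. (9) follows from the first diagonal block of $-\operatorname{Im}M=M\operatorname{Im}(M^{-1})M^*$, together with $|M_{11}|\ge|b|$.

**Proposition 1.** *Assume that Eq. (7) holds at a real point $z=y>\lambda$, with $\operatorname{Im}a<0$ and $\operatorname{Im}b<0$. Then*
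$$\xi:=y-\frac{\operatorname{Im}(ab)}{\operatorname{Im}b}\ \ge\ \frac45\Bigl(y-\frac{\lambda^2}y\Bigr). \tag{10}$$

As Section 2.2 shows, $\xi$ is the limit of $u_i^\top Fv_i$ at the singular value $y$. By Eq. (1), a component is worth keeping when $\xi>y/2$. The right-hand side of Eq. (10) exceeds $y/2$ exactly when $y^2>\frac83\lambda^2$.

*Proof.* **Step 1: identities.** Let $\tau=\operatorname{Im}a/\operatorname{Im}b>0$. The statement is invariant under the scaling $(F,\Sigma,y,a,b)\mapsto(tF,t^2\Sigma,ty,ta,b/t)$, which multiplies $\tau$ by $t^2$. So we may assume that $\tau y=|y-a|$. Then, for some real $q$ and some $\zeta$ with $|\zeta|=1$ and $\operatorname{Im}\zeta>0$,
$$y-a=\tau y\zeta,\qquad b=y(\bar\zeta-q).$$
Setting $W=\tau y^2$, we have $y\xi=qW$.

Define $J=I+q\Sigma$, $T=\Sigma+F^\top F/W$ and $N=yM_{22}$. Block inversion gives
$$N=(J-\bar\zeta T)^{-1}=N^*(J-\zeta T)N,\qquad M_{12}=\bar\zeta FN/W.$$
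We have $\langle\Sigma N\rangle=ya=y^2-\zeta W$, and Eq. (8) gives $\operatorname{Im}\langle N\rangle=-y^2\operatorname{Im}\zeta$. Since $\zeta$ is not real, identifying coefficients yields
$$\langle\Sigma N^*JN\rangle=y^2,\qquad\langle\Sigma N^*TN\rangle=W,\qquad\langle N^*TN\rangle=y^2. \tag{11}$$
Let $S=|\Sigma^{1/2}N\Sigma^{1/2}|^2$. The second identity gives $|M_{12}\Sigma^{1/2}|^2=1-S/W$, so Eq. (9) implies
$$W^2|\zeta-q|^2\le S\le W. \tag{12}$$

Fix $x>\|\Sigma\|_{\rm op}$ and let $k=q+1/x$, so that $I-\Sigma/x=J-k\Sigma$ is positive definite. It suffices to prove that
$$\psi(x)-y^2\ge-\tfrac54qW. \tag{13}$$

**Step 2: $q$ is positive.** With $B=N\Sigma^{1/2}$, completing the square gives
$$\psi(x)\ge x+2\operatorname{Re}\langle\Sigma^{1/2}B\rangle-\langle B^*(J-k\Sigma)B\rangle=y^2+x+\frac Sx+qS-2W\operatorname{Re}\zeta.$$
By Eq. (12), $x+S/x\ge2\sqrt S\ge2W(\operatorname{Re}\zeta-q)$. Taking the infimum over $x$, we get $y^2-\lambda^2\le q(2W-S)$. Since $y>\lambda$ and $S\le W$, this forces $q>0$. In particular, $J$ is positive definite.

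**Step 3: reduction to a scalar problem.** Let $\Sigma'=J^{-1/2}\Sigma J^{-1/2}$ and $T'=J^{-1/2}TJ^{-1/2}$. Then $N=J^{-1/2}RJ^{-1/2}$, where $R=(I-\bar\zeta T')^{-1}$ is normal. In an orthonormal basis where $T'=\operatorname{diag}(t_i)$, put
$$s_i=\Sigma'_{ii},\qquad w_i=(\Sigma'^2)_{ii},\qquad\mu_i=\frac1{n|1-\bar\zeta t_i|^2}.$$
These numbers satisfy
$$0<s_i\le t_i,\qquad ks_i<1,\qquad w_i\ge s_i^2,\qquad\mu_i(1-t_i)^2\le1/n.$$
By Eq. (11), which also gives $\langle JN^*TN\rangle=y^2+qW$,
$$\sum_i\mu_is_i=y^2,\qquad\sum_i\mu_is_it_i=W,\qquad\sum_i\mu_i(t_i-s_i)=qW. \tag{14}$$
By the Cauchy–Schwarz inequality, the normality of $R$ and Eq. (12),
$$V:=\sum_i\mu_iw_i=|R\Sigma'|\,|\Sigma'R|\ge\langle\Sigma'R^*\Sigma'R\rangle=S\ge W^2(1-q)^2. \tag{15}$$

Now $\psi(x)=x+\langle\Sigma'(I-k\Sigma')^{-1}\rangle$. For all real $t$ and $\theta$,
$$(1-t)^2\Sigma'(I-k\Sigma')^{-1}\succeq\bigl(2\theta(1-t)-\theta^2\bigr)\Sigma'+k\theta^2\Sigma'^2.$$
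Take the $i$-th diagonal entry with $(t,\theta)=(t_i,\theta_i)$, multiply by $\mu_i$ and sum. For any real numbers $\theta_i$, we obtain
$$\psi(x)-y^2\ge\frac1{k-q}+\sum_i\mu_i\bigl[k\theta_i^2w_i-2\theta_is_it_i-(1-\theta_i)^2s_i\bigr].$$

Introduce the probability weights $\pi_i=\mu_iw_i/V$ and the numbers $\rho_i=s_it_i/w_i$, whose mean is $\rho:=\sum_i\pi_i\rho_i=W/V$. For $\omega\ge0$, choose $\theta_i=\theta(\rho_i)$, where $\theta(v)=1-\omega\sqrt{(v-1)_+}$. Since $s_i\rho_i\le t_i$, we have $(1-\theta_i)^2s_i\le\omega^2(t_i-s_i)$. Eqs. (14)–(15) then give
$$\frac{\psi(x)-y^2}V\ge E_\omega(k):=\frac{\rho^2(1-q)^2}{k-q}-\omega^2q\rho+\sum_i\pi_i\bigl(k\theta_i^2-2\theta_i\rho_i\bigr).$$

**Step 4: choice of $\omega$ (proof of Eq. (13)).** It remains to find $\omega$ such that $E_\omega(k)\ge-\frac54q\rho$. For every real $\vartheta$ and every $k>q$, completing the square shows that
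$$\frac{\rho^2(1-q)^2}{k-q}+k\vartheta^2-2\vartheta\rho\ge-q\rho\Bigl(2\vartheta-\frac{\vartheta^2}\rho\Bigr). \tag{16}$$
If $\rho\le1$, taking $\vartheta=1$ gives $E_0(k)\ge-q\rho$, and we are done. Otherwise, let
$$\kappa=\rho-1,\qquad\vartheta=(1-\kappa^2)_+,\qquad\omega=(1-\vartheta)/\sqrt\kappa,$$
so that $\theta(\rho)=\vartheta$ and $\omega^2\le\kappa$. The quantity $\omega^2+2\vartheta-\vartheta^2/\rho$ equals $1+\kappa-\kappa^2$ if $\kappa\le1$, and $1/\kappa$ otherwise. It is therefore at most $5/4$. By Eq. (16), for every $k>q$,
$$\bar E(k):=\frac{\rho^2(1-q)^2}{k-q}-\omega^2q\rho+k\vartheta^2-2\vartheta\rho\ \ge\ -\frac54q\rho.$$
We conclude by distinguishing three cases.

*Case $k\ge\rho$.* By Eq. (14),
$$qW\ge k\sum_i\mu_is_i(t_i-s_i)\ge k(W-V),$$
that is, $q\rho\ge k\kappa$. Hence $E_0(k)-\bar E(k)\ge2(1-\vartheta)(k-\rho)\ge0$.

*Case $1\le k<\rho$.* Let $g(v)=k\theta(v)^2-2v\theta(v)$. This continuous function is affine with slope $-2$ on $(-\infty,1]$. For $v\ge0$,
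$$g(1+v)=k-2+(k\omega^2-2)v-2\omega(k-1)v^{1/2}+2\omega v^{3/2},$$
so $g$ is convex on $[1,\infty)$. Moreover,
$$g'(\rho)=-2+k\omega^2+\omega\kappa^{-1/2}\bigl(3\kappa-(k-1)\bigr)\ge-2.$$
Thus $g$ lies everywhere above its tangent at $\rho$. This gives $\sum_i\pi_ig(\rho_i)\ge g(\rho)$, that is, $E_\omega(k)\ge\bar E(k)$.

*Case $k<1$.* On $(q,1]$, the derivative of the function $E_\omega$ is at most
$$-\rho^2+\sum_i\pi_i\theta_i^2\le-\rho^2+1+\omega^2\rho\le0.$$
So $E_\omega(k)\ge E_\omega(1)$, and the computation of the previous case gives $E_\omega(1)\ge\bar E(1)$. $\square$

### 2.2. Comparison with the limit model

Dividing the data by $\sqrt{C_{\min}}$ and renaming $F$ and $\Sigma$, we now assume that
$$Y=F+Z,\qquad Z=G\Sigma^{1/2}/\sqrt n,\qquad\lambda=1,$$
where $G$ is standard Gaussian. The minimal penalty constant is then $1$, and $\|\Sigma\|_{\rm op}+\langle\Sigma\rangle\le1$ by definition of $\psi$. Write $y_i(B)$ for the $i$-th singular value of a matrix $B$. The symmetric matrix with zero diagonal blocks and off-diagonal blocks $B$ and $B^\top$ is called the dilation of $B$.

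**Proposition 2.** *For $n\ge2$, some deterministic nonincreasing functions $\bar y_s:(0,n]\to[0,\infty)$, indexed by $s\in[1/2,1]$, satisfy the following.*

*(a) For every $t\in(0,n]$,*
$$\Bigl|\int_0^t\bigl(\mathbb E\,y_{\lceil t'\rceil}(F+sZ)-\bar y_s(t')\bigr)dt'\Bigr|\le L(1+t)\,n^{-1/4}\log n.$$

*(b) Let $\theta_0>1$ and $c=(1+4\theta_0^{-2})/5$. Let $\phi$ be nondecreasing, vanish on $[0,\theta_0]$, and have a bounded Lipschitz derivative. Then, for every interval $\mathcal I\subset(0,n]$, the function $s\mapsto\int_{\mathcal I}\phi(s^{-c}\bar y_s(t))\,dt$ is nonincreasing.*

*Proof.* For $r\in\{1,2,4,\dots\}$, let $G_r$ be a standard Gaussian $rn\times rp$ matrix, and define
$$Z_r=\frac{G_r(I_r\otimes\Sigma)^{1/2}}{\sqrt{rn}},\qquad Y_r=I_r\otimes F+sZ_r,\qquad y_{r,s}(t)=y_{\lceil rt\rceil}(Y_r).$$
By the Chevet–Gordon inequality,
$$\mathbb E\|Z_r\|_{\rm op}\le\|\Sigma\|_{\rm op}^{1/2}+\langle\Sigma\rangle^{1/2}\le\sqrt2.$$
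So the functions $\mathbb E\,y_{r,s}(t)$ are uniformly bounded, nonincreasing in $t$ and $\sqrt2$-Lipschitz in $s$. By Helly's theorem, along a subsequence they converge for all $(s,t)$ to some $\bar y_s(t)$. Each $y_{r,s}(t)$ is an $(rn)^{-1/2}$-Lipschitz function of $G_r$, hence $y_{r,s}\to\bar y_s$ in $L^2(\mathbb P\otimes dt)$. All limits below are taken along this subsequence, with $n$, $p$, $F$ and $\Sigma$ fixed.

**Step 1: smoothing the partial sums.** Fix $s$ and $t$. Let $\beta=n^{1/4}$ and $f(h)=\beta^{-1}\log(1+e^{\beta(h-\theta)})$. Define
$$K_r=\mathbb E\int_0^ty_{r,s},\qquad\Phi_r=\sum_{i\le rn}\bigl[f(y_i(Y_r))+f(-y_i(Y_r))\bigr],\qquad\Lambda_r=\min_{\theta\in\mathbb R}\Bigl\{t\theta+\frac{\mathbb E\Phi_r}r\Bigr\}.$$
The minimizer is unique, and it satisfies
$$\mathbb E\sum_{i\le rn}\bigl[f'(y_i(Y_r))+f'(-y_i(Y_r))\bigr]=rt. \tag{17}$$

Since $f(h)\ge(h-\theta)_+$, we have $\Lambda_r\ge K_r$. For the converse, let $y^\circ=y_{r,s}(t)$ and take $\theta=\mathbb Ey^\circ+\log(n)/\beta$. Then $f(h)\le(h-y^\circ)_++f(y^\circ)$, and Gaussian concentration gives $\mathbb Ef(y^\circ)\le e^{\beta^2/(2n)}/(n\beta)$. Therefore
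$$0\le\Lambda_r-K_r\le(t\log n+4)/\beta. \tag{18}$$

**Step 2: from $r$ to $2r$ (proof of (a)).** In $Y_{2r}$, give the entry $(i,j)$ of $G_{2r}$ the variance $1+\tau\chi_i\chi'_j$, where $\tau\in[0,1]$. The signs $\chi_i$ and $\chi'_j$ equal $+1$ on the first half of the indices and $-1$ on the second half. At $\tau=1$, the matrix is block diagonal with two independent copies of $Y_r$. So the corresponding minimum $\Lambda(\tau)$ goes continuously from $\Lambda_{2r}$ to $\Lambda_r$.

Let $H$ be the dilation of this matrix, with eigenvalues $h_l$ and orthonormal eigenvectors $x_l$. Then $\Phi_{2r}-\operatorname{tr}f(H)$ is deterministic. Gaussian integration by parts and the formula for the second derivative of a trace give, for $\tau<1$,
$$\frac{\partial}{\partial\tau}\mathbb E\Phi_{2r}=\frac{s^2}{2rn}\,\mathbb E\sum_{l,l'}f'[h_l,h_{l'}]\bigl(P_{ll}Q_{l'l'}+P_{ll'}Q_{ll'}\bigr). \tag{19}$$
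Here $f'[\cdot,\cdot]$ is the divided difference of $f'$, entries are taken in the basis $(x_l)$, and
$$P=\operatorname{diag}(\chi)\oplus0,\qquad Q=0\oplus(I_r\otimes\Sigma)\oplus(-I_r\otimes\Sigma).$$
Both $P$ and $Q$ have operator norm at most $1$ and Frobenius norm at most $\sqrt{2rn}$.

On the one hand, write $f''(h)=\int e^{\mathrm i\omega h}g(\omega)d\omega$, where $\int\omega^2|g(\omega)|d\omega\le L\beta^3$ by scaling. The first part of the sum in Eq. (19) equals
$$\int_0^1\!\!\int g(\omega)\operatorname{tr}\bigl(Pe^{\mathrm iv\omega H}\bigr)\operatorname{tr}\bigl(Qe^{\mathrm i(1-v)\omega H}\bigr)\,d\omega\,dv.$$
Both traces are centred, because exchanging the two halves preserves the law of $H$ and changes the signs of $P$ and $Q$. Both are $2|\omega|$-Lipschitz functions of the underlying standard Gaussian variables. By the Poincaré and Cauchy–Schwarz inequalities, the expectation of this part is at most $L\beta^3$ in absolute value.

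On the other hand, $0\le f'[h,h']\le\beta(f'(h)+f'(h'))$. So the second part is at most $2\beta\sum_lf'(h_l)\|Px_l\|$ in absolute value. When $p>n$, the matrix $P$ vanishes on the kernel of $H$. Hence, for any $p$, at the minimizing $\theta$, the analogue of Eq. (17) bounds the expectation of this part by $4r\beta t$.

By the envelope theorem, $|\Lambda_{2r}-\Lambda_r|\le L(\beta t+\beta^3)/(rn)$. Summing over the powers of two and using Eq. (18) proves (a).

**Step 3: the noise carried by a component in the limit.** Fix $s$. Let $e_r(t)=u^\top(sZ_r)v$, where $(u,v)$ is the singular pair of $Y_r$ of index $\lceil rt\rceil$. Set $e_r(t)=0$ if the singular value is zero. Let $\bar e$ be any weak limit point in $L^2(0,n)$ of the bounded functions $\mathbb Ee_r$. We claim that
$$\bar e(t)\le\frac{\bar y_s(t)^2+4s^2}{5\,\bar y_s(t)}\qquad\text{for almost every $t$ such that }\bar y_s(t)>s. \tag{20}$$

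Let $H$ and $\mathcal W$ be the dilations of $Y_r$ and $sZ_r$, and let $\Sigma_r=s^2I_r\otimes\Sigma$. For $\operatorname{Im}z>0$, define
$$\mathcal G=(z-H)^{-1},\qquad\hat a=\frac{\operatorname{tr}(\Sigma_r\mathcal G_{22})}{rn},\qquad\hat b=\frac{\operatorname{tr}\mathcal G_{11}}{rn}.$$
Integration by parts gives, in operator norm,
$$\mathbb E[\mathcal W\mathcal G]=\mathbb E\bigl[(\hat aI\oplus\hat b\Sigma_r)\,\mathcal G\bigr]+O(1/r).$$
The variances of $\hat a$ and $\hat b$ tend to zero by the Poincaré inequality. By Montel's theorem, after a further extraction, their means converge to analytic functions $a$ and $b$ with nonpositive imaginary parts. Inserting this into $(z-H)\mathcal G=I$ shows that $\|\mathbb E\mathcal G-I_r\otimes M\|_{\rm op}\to0$, where $(M,a,b)$ solves Eq. (7) with $s^2\Sigma$ in place of $\Sigma$. It also shows that $\mathbb E\operatorname{tr}(\mathcal W\mathcal G)/(2rn)\to ab$.

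Expanding these traces in the eigenbasis of $H$, we find that $b(z)=\int\frac{\mu(dh)}{z-h}$ and $a(z)b(z)=\int\frac{\mu'(dh)}{z-h}$, where
$$\mu=\frac1{2n}\int_0^n\bigl(\delta_{\bar y_s(t)}+\delta_{-\bar y_s(t)}\bigr)dt,\qquad\mu'=\frac1{2n}\int_0^n\bar e(t)\bigl(\delta_{\bar y_s(t)}-\delta_{-\bar y_s(t)}\bigr)dt.$$

Let $\sigma_0>0$ be the smallest eigenvalue of $s^2\Sigma$. Eqs. (8)–(9) give
$$|\operatorname{Im}a|\ge\sigma_0\Bigl(|\operatorname{Im}b|-\frac{|p-n|}n\,|\operatorname{Im}(1/z)|\Bigr),\qquad|\operatorname{Im}a|\,|\operatorname{Im}b|\le1.$$
So $\operatorname{Im}b$ is bounded outside any neighbourhood of $z=0$, and $\mu$ has a density on $(0,\infty)$. In particular, $\bar y_s$ is injective where it is positive, and there $\bar e=(d\mu'/d\mu)\circ\bar y_s$ almost everywhere.

Since $M$ is analytic with $\operatorname{Im}M\preceq0$, it has finite boundary values almost everywhere, and these still solve Eq. (7). At $\mu$-almost every $y>0$, we have $\operatorname{Im}b<0$, hence $\operatorname{Im}a<0$ by the last display. Stieltjes inversion gives $d\mu'/d\mu=\operatorname{Im}(ab)/\operatorname{Im}b$. Proposition 1, applied with $\lambda=s$, now yields Eq. (20).

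**Step 4: proof of (b).** For almost every $s$,
$$\frac d{ds}\,\mathbb E\int_{\mathcal I}\phi(s^{-c}y_{r,s})=s^{-c-1}\,\mathbb E\int_{\mathcal I}\phi'(s^{-c}y_{r,s})\,(e_r-c\,y_{r,s}).$$
This derivative is bounded uniformly in $r$ and $s$. Where $\phi'(s^{-c}\bar y_s)>0$, we have $\bar y_s\ge s^c\theta_0\ge s\theta_0$, so Eq. (20) gives $\bar e\le c\,\bar y_s$. Therefore the limit superior of the derivative as $r\to\infty$ is nonpositive. Integrating in $s$ and applying Fatou's lemma proves (b). $\square$

### 2.3. Proof of Theorem 2

We keep the normalization of Section 2.2 in Steps 1–3. Take $n$ large, and write
$$\eta=\eta_n,\qquad h=n^{-1/8}\sqrt{\log n},\qquad s=1-h.$$

**Step 1: the event.** By Gaussian concentration, the following holds with probability at least $1-e^{-\sqrt n/3}$. We have $\|Z\|_{\rm op}\le3/2$, and for $s'\in\{s,1\}$, every singular value of $F+s'Z$ is within $n^{-1/4}$ of its mean.

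On this event, Proposition 2(a) holds without the expectation. It follows that, for every differentiable, convex, nondecreasing and $6$-Lipschitz function $\chi$, and every integer $j\le n$,
$$\Bigl|\sum_{i\le j}\chi\bigl(y_i(F+s'Z)\bigr)-\int_0^j\chi(\bar y_{s'})\Bigr|\le Lh^2(1+j). \tag{21}$$
Indeed, $\chi(y)-\chi(\bar y)$ lies between $\chi'(\bar y)(y-\bar y)$ and $\chi'(y)(y-\bar y)$. Both weights are nonnegative, bounded and nonincreasing in the index, so summation by parts applies.

**Step 2: what the optimality of the oracle implies.** Fix $C\ge8/3$ and $D\ge\widehat m(C)$. Let $k=m_D^\star$ and $N(\theta)=\operatorname{card}\{i:y_i>\theta\}$. We may assume that $N((1+\eta)\sqrt C)>k$, since otherwise Eq. (6) holds. Then $k<D$, and
$$(1+\eta)\sqrt C<y_{k+1}\le2\|Z\|_{\rm op}\le3.$$

Let $w=\eta/(10\log n)$. The interval $[(1+\eta/2)\sqrt C,(1+\eta)\sqrt C]$ contains more than $\log_2n$ adjacent windows of length $2w$, and $1\le N\le n$ on it. So one of these windows $[\theta-w,\theta+w]$ satisfies
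$$N(\theta-w)\le2\nu,\qquad\text{where }\nu:=N(\theta+w)>k.$$

Let $\phi(y)=\int_0^y\min\{(v-\theta)_+,3\}\,dv$ and $\theta_0=(1+\eta/2)\sqrt{8/3}$. The constant $c$ of Proposition 2(b) then satisfies $c\le1/2-\eta/6$. For $k<i\le d$, the weights $\phi'(y_i)/y_i=(1-\theta/y_i)_+$ are nonincreasing, and they vanish for $i>D$. By Eq. (2),
$$\Delta:=\sum_{k<i\le d}\phi'(y_i)(e_i-cy_i)\ge\frac\eta6\sum_{i>k}y_i\phi'(y_i)\ge\frac{\eta w}6(\nu-k). \tag{22}$$

**Step 3: upper bound on $\Delta$ (proof of (i)).** Let $\chi(y)=\phi(s^{-c}y)$ and $y'_i=y_i(Y-hZ)$. The function $\chi$ vanishes below $\theta-3h$, and $\chi'$ is $2$-Lipschitz. For large $n$, we have $5h\le w$. So, along the segment from $Y$ to $Y-hZ$, only the first $2\nu$ singular values can reach the support of $\chi$.

Along this segment, the second derivative of $\sum_i\chi(y_i(\cdot))$ in the direction $Z$ is $\sum_{l,l'}\chi'[h_l,h_{l'}]\mathcal W_{ll'}^2$. Here $\mathcal W$ is the dilation of $Z$, written in an eigenbasis of the dilation of the current matrix, whose eigenvalues are the $h_l$. This is at most $8\nu\|Z\|^2_{\rm op}$, and smoothing $\chi$ justifies the corresponding Taylor bound.

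The function $B\mapsto\sum_{i\le k}\chi(y_i(B))$ is convex, so it lies above its tangent at $Y$. Subtracting this from the Taylor bound for the full sum, we get
$$\sum_{i>k}\chi(y_i')\le\sum_{k<i\le d}\bigl[\chi(y_i)-h\chi'(y_i)e_i\bigr]+Lh^2\nu\le\sum_{i>k}\phi(y_i)-h\Delta+Lh^2\nu.$$
The second inequality uses $\chi(y)=\phi(y)+chy\phi'(y)+O(h^2)$ and $\chi'(y)=\phi'(y)+O(h)$ for $y\le3$, and the fact that at most $2\nu$ terms are nonzero.

Conversely, apply Proposition 2(b) with $\mathcal I=(k,\min\{2\nu,n\}]$, and Eq. (21) at both endpoints of $\mathcal I$, to $\chi$ and to $\phi$. This gives
$$\sum_{i>k}\chi(y'_i)\ge\sum_{i>k}\phi(y_i)-Lh^2\nu.$$
Hence $\Delta\le Lh\nu$. By Eq. (22), and since $3/25<1/8$,
$$\nu-k\le\frac{Lh\log n}{\eta^2}\,\nu\le\eta\nu\qquad\text{for }n\ge n_0.$$
Since $\nu\ge\widehat m((1+\eta)^2C)$, Eq. (6) follows.

**Step 4: proof of (ii).** We use the following known fact. If $G$ is a standard Gaussian $n\times n$ matrix and $x\ge0$, then $\|xI+G/\sqrt n\|_{\rm op}$ converges in probability to $y_+(x)$, where
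$$y_+(x)^2=\frac{(\alpha+3)^3}{8(\alpha+1)},\qquad\alpha=\sqrt{1+8x^2}. \tag{23}$$
The edge of the limiting law is computed by Bai (1997). Convergence of the norm to this edge follows from the strong convergence theorem of Schultz (2005).

Eq. (23) gives $y_+(\sqrt3)^2=32/3$, and
$$\frac{x\,y_+'(x)}{y_+(x)}=\frac{\alpha-1}{\alpha+3}<\frac12\qquad\text{for }x<\sqrt3.$$
Choose $x\in(0,\sqrt3)$ with $y_+(x)^2>4K$. Then choose $x'>x$ close to $x$, and $\theta<y_+(x)$ close to $y_+(x)$, such that
$$\theta^2>4K\qquad\text{and}\qquad x\,\frac{y_+(x')-\theta}{x'-x}<\frac\theta2.$$

Consider $Y=xI+G/\sqrt n$, for which $C_{\min}=4$. For every $i$,
$$y_i+\frac{x'-x}x(y_i-e_i)=u_i^\top\bigl(x'I+G/\sqrt n\bigr)v_i\le\|x'I+G/\sqrt n\|_{\rm op}.$$
So, with probability tending to one, $y_i-e_i<y_i/2$ for all $i$ such that $y_i>\theta$. By Eq. (1), $\ell$ is then increasing on $\{0,\dots,\widehat m(\theta^2)\}$. Since $y_1\to y_+(x)>\theta$, multiplying $Y$ by $\sqrt n$ proves (ii) with $K'=\theta^2/4$.

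**Step 5: proof of (iii).** Let $c_0=21.01$, and take
$$p=n+n^2,\qquad\Sigma=I_n\oplus\frac{c_0}nI_{n^2},\qquad F=\sqrt{21n}\,(I_n,\ 0).$$
The last $n^2$ columns $\varepsilon_2$ of the noise satisfy $\|\varepsilon_2\varepsilon_2^\top/n-c_0I\|_{\rm op}\to0$ in probability. By Eq. (1), all increments of $\ell$ are at least $n(c_0-21-o_{\mathbb P}(1))$. So $m^\star=0$ with probability tending to one.

By Eq. (23) with $\alpha=13$, we have $y_1^2/n\to256/7+c_0$. Finally, $C_{\min}/n\le\psi(2)\to4+c_0$, and $(256/7+c_0)/(4+c_0)>2.302$. $\square$

## 3. Related results (Section **R.2**)

### 3.1. Thresholds and rank penalties

Perry (2009) and Gavish and Donoho (2014) determine the optimal threshold in white noise. Donoho et al. (2023) extend it to correlated noise, where it becomes a functional of the whole noise spectrum, and they estimate it from the data. These are the closest earlier results. They identify the optimal threshold exactly, but they assume a signal of fixed rank and, for correlated noise, singular vectors in generic position. Theorems 1 and 2 need neither assumption, and their lower bounds use signals of full rank.

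Beyond fixed rank, Donoho and Gavish (2014) compute the minimax risk of soft thresholding, and Shmalo (2026) studies outliers when the rank grows. Yang et al. (2026) tune a smoothed hard threshold by unbiased risk estimation. I am not aware of an earlier bound on the factor between optimal and minimal penalties that holds for every signal, apart from the elementary factor $4$.

The theorems above only rule out overfitting. No general lower bound on $C_{\rm opt}$ is possible, since $C_{\rm opt}=0$ for a strong signal of full rank. The cost of underfitting is controlled by Bunea et al. (2011, Theorem 7): for $\theta>0$, if $C\ge(1+\theta)\|\varepsilon\|^2_{\rm op}$, then
$$\ell(\widehat m(C))\le\min_m\Bigl\{(1+2/\theta)^2\sum_{i>m}y_i(F)^2+2(1+2/\theta)Cm\Bigr\}.$$
Like the bound of Chatterjee (2015), this applies to every factor larger than $1$, and it does not locate the oracle.

### 3.2. Origin of the proof techniques

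Step 1 of the proof of Theorem 1 is an exponential form of Stein's formula for spectral estimators (Candès et al., 2013). It uses the kind of change of variables that yields loop equations in random-matrix theory (Johansson, 1998).

Writing an oracle coefficient as a ratio of imaginary parts goes back to Ledoit and Péché (2011) and Bun et al. (2016). Troiani et al. (2022) give the formula for $\xi$ in white noise at proportional rank. What Proposition 1 adds is a lower bound that involves the noise only through its spectral edge. This bound has the shape of the shrinker of Efron and Morris (1972).

The interpolation in Proposition 2 follows Guerra and Toninelli (2002). The idea of comparing a Gaussian matrix with a replicated, asymptotically free version of itself is that of Bandeira et al. (2023).

## 4. Open problems (Section **R.4**)

Theorem 2 gives the exact constant when the largest rank $D$ is arbitrary. For the unrestricted oracle and a general $\Sigma$, it only places the best factor between $2.3$ and $8/3$, and I do not know its value. The rate $n^{-1/25}$ and the constant $n_0$ have not been optimized.

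Both upper bounds hold simultaneously for all larger penalty constants, so $C_{\min}$ can be replaced by any data-driven upper estimate. Estimating it consistently requires some assumption on $F$, because the signal of Theorem 1(ii) cannot be told apart from additional noise. Finally, the proofs use Gaussianity, and whether the constants $2$ and $8/3$ persist for other light-tailed noises remains open.
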